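# Training Transformers on Noisy and Task-Level Manifolds: A Sharp Threshold in the Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can represent functions that depend on a noisy input only through its projection onto a $d$-dimensional manifold in $\mathbb R^D$, and empirical risk minimizers learn these functions at rates governed by $d$. This paper determines when such a network can be found efficiently. We consider $m$ generic $\alpha$-Hölder tasks that share an unknown manifold, under an arbitrary input distribution on the surrounding tube. If $m\alpha>d$, one pass of stochastic gradient descent on a softmax attention head learns all the tasks and denoises the input, with error bounds independent of $D$. If $m\alpha\le d$, no polynomial-time algorithm learns them, assuming that learning with errors is hard. For $m\alpha<d$ we also prove an unconditional exponential lower bound for statistical query algorithms. A single task is therefore intractable in general, yet after pre-training on $d+3$ generic Lipschitz tasks, every Hölder task is learned efficiently at the $d$-dimensional minimax rate. For a range of smooth embedding tasks, the trained head itself attains the exact minimax rate.

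## 1 Introduction

Transformers [Vaswani et al., 2017] are usually pre-trained by stochastic gradient descent (SGD) on many targets at once, and then adapted to a task of interest. The resulting representations appear to discard noise. Shen et al. [2025] observed that the estimated intrinsic dimension of a pre-trained vision transformer's embedding barely changes when noise is added to the pixels.

Existing theory explains why good networks exist. For data on a $d$-dimensional manifold, rates depending on $d$ were proved for feedforward networks by Chen et al. [2022], for ReLU attention by Havrilla and Liao [2024], and for softmax attention by Shi and Liao [2026]. Cloninger and Klock [2021] allowed the inputs to fill a tube around the manifold, with a target that depends only on the nearest point of the manifold. In this task-level manifold model, Shen et al. [2025] bounded the squared error of empirical risk minimization over transformers by $\tilde O(D^2n^{-2\alpha/(2\alpha+d)})$, for every input distribution. Their result leaves open whether gradient descent, or any efficient algorithm, can find such a network.

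Efficient estimators are known under further conditions. Kakade et al. [2011] treat monotone single-index models, and Wu and Maggioni [2024] treat curves with coarsely monotone links. Local regression methods are studied by Kokot et al. [2026] and Saidi and Kuchibhotla [2026]. The closest work is that of Wu and Maggioni [2026], who obtain the rate $\tilde O(n^{-4/(d+4)})$ in polynomial time, with constants polynomial in $D$. They assume at least $d$ responses, a link whose differential is Lipschitz and has full rank outside finitely many points, and sampling conditions on how the inputs fill the tube.

On the negative side, periodic links can be hard to learn [Song et al., 2021], and so can networks on manifolds of large volume [Kiani et al., 2024]. Such examples are carefully designed, and random perturbations sometimes remove hardness [Cornacchia et al., 2025] and sometimes do not [Daniely et al., 2023]. It is therefore natural to ask about generic tasks.

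This paper answers that question for Hölder tasks and arbitrary input distributions. Let $\mathcal M\subset\mathbb R^D$ be an unknown $d$-dimensional manifold, $\mathcal M(q)$ its tubular region, and $\pi$ the nearest-point projection. We study
$$f(x)=G(\pi(x)),\qquad G(z)=G_0(z)+\eta Az,\qquad x\in\mathcal M(q).\tag{1}$$
Here $G_0:\mathcal M\to\mathbb R^m$ is an arbitrary $\alpha$-Hölder map whose coordinates are the $m$ tasks, $A$ is an unknown Gaussian matrix, and $\eta$ is small. Adding a small random linear map is the usual way to define a generic map in embedding theory [Sauer et al., 1991]. The model of Shen et al. [2025] is the case $m=1$, $\eta=0$.

**Training Theory:** If $m\alpha>d$, SGD on the cross-entropy loss trains one softmax attention head, from zero initialization, to learn $f$ in polynomial time (Theorem 1). A linear function of the trained representation recovers $\pi(x)$. With $d+3$ Lipschitz tasks, the squared error is $O(n^{-2/(2+d)})$, with no dependence on $D$. Every further Hölder task is then learned at the $d$-dimensional minimax rate (Corollary 1).

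**Hardness Theory:** If $m\alpha\le d$, no polynomial-time algorithm learns $f$, assuming that learning with errors (LWE) is hard (Theorem 2). Under this assumption, *generic tasks are efficiently learnable if and only if $m\alpha>d$*. The same inequality appears in the probabilistic embedding theorem of Barański et al. [2020], where it makes $G$ injective almost everywhere. We show that it is an exact computational threshold.

**Optimal Generalization:** If $G$ is a $C^{s+1}$ embedding with $s<d/2$, and the label noise is bounded by a sufficiently small $\sigma$, the trained head has squared error of order $n^{-2s/d}+(\sigma^2/n)^{2s/(2s+d)}$. This is minimax optimal, with no logarithmic factor and no dependence on $D$ (Theorem 3).

Section 2 introduces the geometry, the network and the training rule. Section 3 states the main results, Section 4 proves them, and Section 5 discusses their limits. Auxiliary lemmas are proved in the Appendix.

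## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The constants $C,c>0$ depend only on the fixed parameters $d,m,\alpha,q,\tau,V$, and on $s,\Lambda,\beta$ where these appear. They never depend on $D$, $n$, $\eta$, $\sigma$ or the input distribution.

### 2.1 Manifold

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$.

**Definition 1 (Reach and Tubular Region).** The local reach $\tau(z)$ is the distance from $z\in\mathcal M$ to the set of points with more than one nearest point on $\mathcal M$. The reach is $\inf_z\tau(z)$. For $q\in(0,1)$,
$$\mathcal M(q)=\{z+u:\ z\in\mathcal M,\ u\perp T_z\mathcal M,\ |u|<q\tau(z)\}.$$

Suppose the reach is at least $\tau$ and the volume is at most $V$. We use three standard facts [Federer, 1959, Theorem 4.8; Niyogi et al., 2008; Boissonnat et al., 2019].

- **(G1)** Let $u\perp T_z\mathcal M$. Then $|\langle u,z'-z\rangle|\le |u||z'-z|^2/(2\tau(z))$ for all $z'\in\mathcal M$, and $\pi(z+u)=z$ if $|u|<\tau(z)$.
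- **(G2)** For $0<\delta\le r$, a $\delta$-separated subset of $\mathcal M\cap B(z,r)$ has at most $C(r/\delta)^d$ points.
- **(G3)** Geodesics have curvature at most $1/\tau$. The orthogonal projectors $P_z$ onto $T_z\mathcal M$ satisfy $\|P_z-P_{z'}\|\le C|z-z'|$.

By (G1), for $x\in\mathcal M(q)$, $z=\pi(x)$ and every $z'\in\mathcal M$,
$$(1-q)|z'-z|^2\le|x-z'|^2-|x-z|^2\le(1+q)|z'-z|^2.\tag{2}$$

### 2.2 Transformer Network and Training

The labels lie in a box $\mathcal Q=[-R,R]^m$, where $R$ is a sufficiently large integer constant. Fix an integer $s\ge1$, and let $b$ be the centered cardinal B-spline of degree $2s+1$. For $h_j=2^{-j}$ and a *node* $a\in h_j\mathbb Z^m$, put $b_{j,a}(v)=\prod_i b((v_i-a_i)/h_j)$.

**Definition 2 (Tokens and Positional Encoding).** Given powers of two $\gamma\le h=2^{-J}\le1$, the tokens are $\mathcal V=\gamma\mathbb Z^m\cap\mathcal Q$, and $[y]$ denotes a token nearest to $y$. The positional encoding is
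$$\phi(v)=\big(2^{-j-(J-j)/4}\,b_{j,a}(v)\big)_{0\le j\le J,\ a},$$
where splines that vanish on all of $\mathcal Q$ are omitted.

This is a multiresolution encoding in the spirit of Müller et al. [2022]. At each point only $C$ splines of each level are nonzero. Hence $\|\nabla\phi\|_F^2\le C\sum_j2^{-(J-j)/2}\le C$, and $\phi$ is $C$-Lipschitz.

**Definition 3 (Attention Head).** The query token is $\bar x=(x,1)$. Each $v\in\mathcal V$ is a memory token with key $\phi(v)$ and value $(v,\phi(v))$. With key-query matrix $\Theta$, the attention weights, prediction and representation are
$$p_\Theta(v|x)=\frac{\exp(\phi(v)^\top\Theta\bar x)}{\sum_{v'}\exp(\phi(v')^\top\Theta\bar x)},\qquad \mathrm T_\Theta(x)=\sum_vp_\Theta(v|x)\,v,\qquad \Psi_\Theta(x)=\sum_vp_\Theta(v|x)\,\phi(v).$$

**Definition 4 (Training).** Given i.i.d. samples $(x_t,y_t)_{t\le n}$, set $\Theta_1=0$, $p_t=p_{\Theta_t}(\cdot|x_t)$, and
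$$\Theta_{t+1}=\Theta_t+\mu\Delta_t,\qquad \Delta_t=\sum_v\big(\tilde p_t(v)-p_t(v)\big)\phi(v)\bar x_t^\top,\tag{3}$$
with any step size $\mu\ge\gamma^{-2}\ln|\mathcal V|$. This is a gradient step on the cross-entropy with target distribution $\tilde p_t$. The output $(\hat{\mathrm T}_n,\hat\Psi_n)$ uses $\Theta_t$ for a uniformly random $t\le n$.

The *standard target* is the point mass at $[y_t]$. For noisy labels we use a *damped target*, with parameters $\lambda\in(0,1]$ and $r>0$, obtained by moving the mass of $p_t$ as follows.

- If $|y_t-v|\le r$, all the mass at $v$ moves to $[v+\lambda(y_t-v)]$.
- Otherwise, a fraction $\lambda$ of the mass at $v$ moves to $[y_t]$.

The choice $\lambda=1$ gives the standard target. The first rule resembles the categorical update of Bellemare et al. [2017].

## 3 Transformer Training and Hardness Theory

### 3.1 Assumptions

**Assumption 1 (Manifold).** $\mathcal M$ has reach at least $\tau$ and volume at most $V$, and $\mathcal M(q)$ lies in the unit ball. The inputs follow an arbitrary distribution $P$ on $\mathcal M(q)$.

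The unit ball hides no dependence on $D$. Connectedness bounds $\operatorname{diam}\mathcal M$ in terms of $d,\tau,V$. Moreover $\tau(z)\le\operatorname{diam}\mathcal M$, since otherwise $\pi$ would retract the convex hull of $\mathcal M$ onto a closed manifold. So the tube fits in the unit ball after centering and a rescaling independent of $D$.

**Assumption 2 (Generic Tasks).** The labels are $y_t=f(x_t)$, with $f$ as in (1) and $\eta\le1$. The map $G_0$ satisfies $|G_0|\le1$ and $|G_0(z)-G_0(z')|\le|z-z'|^\alpha$, where $\alpha\in(0,1]$. The matrix $A\in\mathbb R^{m\times D}$ has independent standard Gaussian entries, and is drawn after $\mathcal M$, $P$ and $G_0$ are fixed.

An algorithm *learns to error $\epsilon$* if, for every admissible $(\mathcal M,P,G_0)$, its output satisfies $\|\hat f-f\|_{L^2(P)}^2\le\epsilon$ with probability at least $2/3$. The probability is over $A$, the sample and the algorithm. It is *efficient* if training and evaluation take time polynomial in $D$, $1/\epsilon$ and $1/\eta$. Real numbers are handled to polynomially many bits.

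### 3.2 Transformer Training Theory

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\eta>0$, and $m\alpha>d$. Put*
$$\rho=\frac{m-d/\alpha}{\max\{m-d,3\}}\in(0,1],\qquad \bar d=\frac d\alpha+2+2\rho(1-\alpha).$$
*Train with standard targets, $s=1$, and $\gamma=h$ equal to the smallest power of two that is at least $n^{-1/\bar d}$. With probability at least $0.99$ over $A$,*
$$\mathbb E\|\hat{\mathrm T}_n-f\|^2_{L^2(P)}\le C\eta^{-m}n^{-2\alpha\rho/\bar d},\qquad \mathbb E\|U\hat\Psi_n-\pi\|^2_{L^2(P)}\le C\eta^{-m}n^{-2\rho/\bar d},$$
*where the matrix $U$ depends only on $\mathcal M$, $G$ and $h$. Training takes $O((D+\ln n)\,n^{1+m/\bar d})$ operations.*

For $\alpha=1$ and $m\ge d+3$, both rates are $n^{-2/(2+d)}$. The second bound is a denoising statement: the trained representation encodes the clean point linearly, although clean points are never observed. The trained head also solves the single-task problem.

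**Corollary 1.** *In the setting of Theorem 1, fix $\beta\in(0,1]$ and $n'$, and suppose $n\ge(n')^C$. With probability at least $0.98$ over $A$, the following holds for every $g:\mathcal M\to[-1,1]$ with $|g(z)-g(z')|\le|z-z'|^\beta$. Take $n'$ fresh inputs from $P$, labeled by $g\circ\pi$ plus conditionally centered noise of conditional variance at most one. Averaging these labels over a grid of cubes in the variable $\hat{\mathrm T}_n(x)$ gives an estimator $\hat g$ with*
$$\mathbb E\|\hat g-g\circ\pi\|^2_{L^2(P)}\le C\eta^{-m}(n')^{-\frac{2\rho\beta}{2\rho\beta+d/\alpha}}.$$

For $\alpha=1$ and $m\ge d+3$, the rate is $(n')^{-2\beta/(2\beta+d)}$. This is the classical minimax rate when $\mathcal M$ is known.

### 3.3 Hardness Theory

A *statistical query* algorithm [Kearns, 1998] accesses the data only by requesting $\mathbb E\psi(x,y)$ for functions $|\psi|\le1$. Each answer may have an adversarial error up to a given tolerance. This model includes training any architecture with bounded, inexact population gradients.

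We also use the decisional *LWE assumption* [Regev, 2009]. Let $p\in[k^2,2k^2]$ be prime, and let $w'\in\mathbb Z_p^k$ be a uniform secret. Consider samples $(a,\langle a,w'\rangle+e\bmod p)$, where $a$ is uniform and $e$ is a rounded Gaussian of standard deviation $k$. The assumption is that no algorithm running in time polynomial in $k$ distinguishes these samples from uniform ones with constant advantage.

**Theorem 2.** *Suppose $m\alpha\le d$. There are $\tau,V,\eta_0>0$, depending only on $d$ and $m$, such that the following holds for every fixed $q\in(0,1)$ and $\eta\in[0,\eta_0]$.*

1. *Under the LWE assumption, no algorithm learns to error $\epsilon$ in time polynomial in $D$ and $1/\epsilon$.*
2. *Suppose $m\alpha<d$ or $\alpha=1$. For every large integer $B$, there are $D\le B^C$ and $\epsilon\ge B^{-C}$ such that learning to error $\epsilon$ with $Q$ statistical queries of tolerance $t$ requires $Q/t^2\ge2^{B-1}$.*

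Together, Theorems 1 and 2 give the threshold $m\alpha>d$. The obstruction is purely computational, since the bound of Shen et al. [2025], applied to each coordinate, shows that polynomially many samples suffice. For $m=1$, no efficient estimator has an error bound of the form $\mathrm{poly}(D)\,n^{-c}$, for any $c>0$, unless LWE is easy.

### 3.4 Optimal Generalization Theory

**Assumption 3 (Smooth Embedding).** The map $G:\mathcal M\to\mathbb R^m$ is fixed, $\Lambda$-Lipschitz, and bounded by $\Lambda$. There is a map $\Gamma$ from the $1/\Lambda$-neighborhood of $G(\mathcal M)$ into $\mathcal M$ with $\Gamma\circ G=\mathrm{id}$. Both $\Gamma$ and $G\circ\Gamma$ have continuous derivatives of orders $1,\dots,s+1$, with operator norms at most $\Lambda$. The labels are $y_t=f(x_t)+\xi_t$, where $f=G\circ\pi$, $\mathbb E[\xi_t|x_t]=0$ and $|\xi_t|\le\sigma$.

By the tubular neighborhood theorem, every smooth embedding admits such a $\Gamma$ for some $\Lambda$. By Whitney's theorem, a generic smooth map is an embedding when $m\ge2d+1$.

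**Theorem 3.** *Suppose Assumptions 1 and 3 hold with an integer $1\le s<d/2$. There are constants $r,\sigma_0>0$ such that the following holds for $0\le\sigma\le\sigma_0$. Let $h$ be the smallest power of two that is at least $\max\{n^{-1/d},(\sigma^2/n)^{1/(2s+d)}\}$. Train with damped targets, $\lambda=h^{2s+1}$ and $\gamma=h^{4s+1}$. Then*
$$\mathbb E\|\hat{\mathrm T}_n-f\|^2_{L^2(P)}\le C\Big(n^{-2s/d}+(\sigma^2/n)^{2s/(2s+d)}\Big),$$
*and training takes $O(Dn^C)$ operations.*

*Conversely, let $m\ge d+1$ and $D\ge d+2$, and let $1/\tau,V,\Lambda$ be sufficiently large constants. Then every estimator has worst-case risk at least $c$ times the same rate.*

## 4 Proof of Main Results

### 4.1 Basic Lemmas

The three lemmas below are proved in the Appendix. We write $\bar{\mathbb E}$ for expectation over the sample, a uniform time $t\le n$, and a token $v\sim p_t$. Since $\Theta_t$ is independent of $x_t$, Jensen's inequality gives
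$$\mathbb E\|\hat{\mathrm T}_n-f\|^2_{L^2(P)}\le\bar{\mathbb E}|v-f(x_t)|^2,$$
and similarly for $U\hat\Psi_n$.

The first lemma adapts the perceptron argument of Novikoff [1962]. See Tyurin [2025] for the relation between large step sizes and the perceptron.

**Lemma 1 (Progress of SGD).** *For every matrix $\Theta^*$ independent of the sample,*
$$\bar{\mathbb E}\langle\Theta^*,\Delta_t\rangle\le C\|\Theta^*\|_F\sqrt{\frac{\lambda^2\,\bar{\mathbb E}|v-y_t|^2+\gamma^2}{n}}.$$

The second lemma is a quantitative, dimension-free form of the covering argument of Barański et al. [2020, 2023]. Define
$$\omega(z,t)=\sup\{|z'-z|:\ z'\in\mathcal M,\ |G(z')-G(z)|\le t\}.$$

**Lemma 2 (Small Fibers).** *In the setting of Theorem 1, there is an event $\mathcal A$ of probability at least $0.995$ on which $|G|\le R$ and $G$ is $\alpha$-Hölder with constant $R$. For each fixed $z\in\mathcal M$ and $t>0$,*
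$$\mathbb E_A\big[\mathbf 1_{\mathcal A}\,\omega(z,t)^2\big]\le C\eta^{-m}t^{2\rho}.$$

We build reference weights $\Theta^*$ by pruning a spline expansion. The B-splines of each level are nonnegative, sum to one, and satisfy $\sum_aa\,b_{j,a}(v)=v$. They obey the refinement relation
$$b_{j-1,a'}=\sum_a\varsigma(a,a')b_{j,a},\qquad \varsigma\ge0,\qquad\sum_{a'}\varsigma(a,a')=1,\qquad\sum_{a'}\varsigma(a,a')a'=a.$$
The nodes $a'$ with $\varsigma(a,a')>0$ are the *parents* of $a$. They lie within $(s+1)\sqrt m\,h_j$ of $a$.

Given vectors $w_{j,a}\in\mathbb R^{D+1}$, define the details
$$c_{0,a}=w_{0,a},\qquad c_{j,a}=w_{j,a}-\sum_{a'}\varsigma(a,a')w_{j-1,a'}.$$
Then $\sum_{j\le J}\sum_ac_{j,a}b_{j,a}=\sum_aw_{J,a}b_{J,a}$. Let $\mathcal Y=G(\mathcal M)$, and fix a constant $K_0\ge2(s+1)\sqrt m$. A node of level $j$ is *active* if $j=0$ or $\operatorname{dist}(a,\mathcal Y)\le K_0h_j$. Parents of active nodes are active.

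The pruned expansion $\tilde W=\sum_{j\le J}\sum_{a\text{ active}}c_{j,a}b_{j,a}$ equals $\Theta^{*\top}\phi$ on $\mathcal Q$, where
$$\|\Theta^*\|_F^2=\sum_{j\le J}4^j2^{(J-j)/2}\sum_{a\text{ active}}|c_{j,a}|^2.\tag{4}$$
This sum includes only the nodes that appear in $\phi$.

**Lemma 3 (Pruning Is Averaging).** *Let $s=1$ and $w_{j,a}=W(a)$, for any function $W$. For every $v$, there is a convex combination $\tilde W(v)=\sum_i\theta_iW(a_i)$ with $\sum_i\theta_ia_i=v$. If $\operatorname{dist}(v,\mathcal Y)\le\sqrt m\,h$, all the $a_i$ lie within $2\sqrt m\,h$ of $v$.*

For $x\in\mathcal M(q)$, $z=\pi(x)$ and $W:\mathbb R^m\to\mathbb R^{D+1}$, define the *gap*
$$g_x(v)=\langle x,z\rangle-\tfrac12|z|^2-\langle W(v),\bar x\rangle.$$
Define $\tilde g_x$ in the same way from $\tilde W$. By (3),
$$\langle\Theta^*,\Delta_t\rangle=\sum_v\big(p_t(v)-\tilde p_t(v)\big)\tilde g_{x_t}(v).\tag{5}$$

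### 4.2 Proof of Theorem 1

We find reference weights of small norm whose gap is small at the correct token and grows away from it. Lemma 1 then forces the attention to concentrate near the correct token. We work on the event $\mathcal A$.

**• Reference Weights**

For $a\in\mathbb R^m$, let $\zeta(a)\in\mathcal M$ minimize $|G(\cdot)-a|$. Put
$$W(a)=\Big(\zeta(a),\ -\tfrac12|\zeta(a)|^2-\operatorname{dist}(a,\mathcal Y)^{2/\alpha}\Big),\qquad w_{j,a}=W(a).$$
For every $z\in\mathcal M$ we have $|G(\zeta(a))-G(z)|\le2|a-G(z)|$, so
$$|\zeta(a)-z|\le\omega\big(z,\,2|a-G(z)|\big).\tag{6}$$

Fix $x\in\mathcal M(q)$, and let $z=\pi(x)$ and $y=G(z)$. By (2),
$$g_x(a)=\tfrac12\big(|x-\zeta(a)|^2-|x-z|^2\big)+\operatorname{dist}(a,\mathcal Y)^{2/\alpha}\ \asymp\ |\zeta(a)-z|^2+\operatorname{dist}(a,\mathcal Y)^{2/\alpha}.$$
Since $|a-y|\le\operatorname{dist}(a,\mathcal Y)+R|\zeta(a)-z|^\alpha$, it follows that
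$$g_x(a)\ge c\big(|\zeta(a)-z|^2+|a-y|^{2/\alpha}\big).$$
The right side is convex in the pair $(\zeta(a),a)$. Let $U$ consist of the first $D$ rows of $\Theta^{*\top}$. Lemma 3 and Jensen's inequality give, for every token $v$,
$$\tilde g_x(v)\ge c\big(|U\phi(v)-z|^2+|v-y|^{2/\alpha}\big).\tag{7}$$
The last assertion of Lemma 3, together with (6), gives
$$\tilde g_x([y])\le C\big(\omega(z,Ch)^2+h^2\big).\tag{8}$$

**• Norm of the Reference Weights**

Let $Z_j$ be an $h_j^{1/\alpha}$-net of $\mathcal M$, chosen independently of $A$, with $|Z_j|\le Ch_j^{-d/\alpha}$. Each active node $a$ of level $j\ge1$ lies within $Ch_j$ of $G(z)$ for some $z\in Z_j$, and so do its parents. Each $z$ serves at most $C$ nodes.

By (6), the values of $W$ at $a$ and at its parents lie within $C(\omega(z,Ch_j)+h_j)$ of $(z,-|z|^2/2)$. Therefore
$$\sum_{a\text{ active}}|c_{j,a}|^2\le C\sum_{z\in Z_j}\big(\omega(z,Ch_j)^2+h_j^2\big).$$
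Level zero contributes at most $C2^{J/2}$ to (4). Since $d/\alpha+2-2\rho\ge1$, Lemma 2 yields
$$\mathbb E_A\big[\mathbf 1_{\mathcal A}\|\Theta^*\|_F^2\big]\le C\eta^{-m}\sum_{j\le J}2^{(J-j)/2}\,2^{j(d/\alpha+2-2\rho)}\le C\eta^{-m}h^{2\rho-2-d/\alpha}.$$
By Fubini's theorem and Markov's inequality, with probability at least $0.99$, the event $\mathcal A$ holds and
$$\|\Theta^*\|_F^2\le C\eta^{-m}h^{2\rho-2-d/\alpha},\qquad\int\omega(\pi(x),Ch)^2\,dP(x)\le C\eta^{-m}h^{2\rho}.\tag{9}$$

**• Combining the Bounds**

Fix such an $A$, and let
$$\mathcal E=\bar{\mathbb E}\big[|U\phi(v)-\pi(x_t)|^2+|v-y_t|^{2/\alpha}\big].$$
Jensen's inequality gives $\bar{\mathbb E}|v-y_t|^2\le\mathcal E^\alpha$. Insert (5), (7), (8) and (9) into Lemma 1, and use $n\ge h^{-\bar d}$. This gives
$$\mathcal E\le C\eta^{-m}h^{2\rho}+C\eta^{-m/2}h^{\rho(2-\alpha)}\sqrt{\mathcal E^\alpha+h^2}.$$
Thus $X=\mathcal E/h^{2\rho}$ satisfies $X\le C\eta^{-m}+C\eta^{-m/2}\sqrt{X+2}$, and so $X\le C\eta^{-m}$. The two errors in the theorem are at most $\mathcal E^\alpha$ and $\mathcal E$, respectively.

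Each $\phi(v)$ has $O(J+1)$ nonzero entries, so one step costs $O((D+J)h^{-m})$ operations. ∎

### 4.3 Proof of Corollary 1

Use cubes of side $t=(n')^{-1/(2\rho\beta+d/\alpha)}$, and predict zero in empty cubes. By Lemma 2, after discarding a further event of probability $0.01$, we have $\int\omega(\pi(x),Ct)^2dP\le C\eta^{-m}t^{2\rho}$.

Condition on $\hat{\mathrm T}_n$, and let $P_Q$ be the probability that $\hat{\mathrm T}_n(x)$ falls in the cube $Q$. The number of labels in $Q$ is binomial. The risk is therefore at most the error of the best cube-wise constant approximation, plus $C\sum_Q\min\{P_Q,1/n'\}$.

Let $\varepsilon=P(|\hat{\mathrm T}_n(x)-f(x)|>t)$. Outside this event, $\hat{\mathrm T}_n(x)$ lies in one of at most $Ct^{-d/\alpha}$ cubes within distance $t$ of $\mathcal Y$. On each such cube use the constant $g(z_Q)$, where $G(z_Q)$ is within $t$ of $Q$. Then $|z_Q-\pi(x)|\le\omega(\pi(x),Ct)$. The risk is thus at most
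$$C\big(\eta^{-m}t^{2\rho\beta}+t^{-d/\alpha}/n'+\varepsilon\big).$$
Theorem 1 and Markov's inequality give $\mathbb E\varepsilon\le C\eta^{-m}t^2$ when $n\ge(n')^C$. ∎

### 4.4 Proof of Theorem 2

We hide a hard bit in a linear index $\langle w,u\rangle$. The difficulty is that the perturbation $\eta Az$ adds a multiple of this index to the labels, and linear regression could then recover $w$. We use the fine scales of $G_0$ to add a random linear function that masks this term. The principle is that of noise flooding in cryptography. The condition $m\alpha\le d$ leaves enough room to encode the mask on the manifold.

**• Integer Problems**

An *integer problem of size $B$* has three parts:

- a random secret $w\in\mathbb Z^N$, with $N\le B$ and $\|w\|_\infty\le B$;
- an input law, which may depend on $w$, on $\mathcal U=\{u\in\mathbb Z_{\ge0}^N:\|u\|_1\le B\}$;
- a function $\chi:\mathbb Z\to\{0,1\}$.

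The goal is to predict $\chi_u=\chi(\langle w,u\rangle)$ from labeled examples.

**Proposition 1.** *Let $m\alpha\le d$, and let $B$ be large. A polynomial-time learner for (1) yields a polynomial-time algorithm for every efficiently samplable integer problem. With probability at least $0.6$, this algorithm outputs a predictor of error at most $0.1$. It runs the learner with $D$ and $1/\epsilon$ polynomial in $B$.*

*If $m\alpha<d$ or $\alpha=1$, the reduction also applies to statistical query learners. In that case $D,1/\epsilon\le B^C$, and the number and tolerance of the queries are preserved.*

The next four steps prove Proposition 1.

**• Realizing a Linear Index on a Manifold**

Fix a smooth, closed, connected hypersurface $\Sigma\subset B(0,1/4)\subset\mathbb R^{d+1}$ containing a flat disc $\{(t,0):|t|\le r_0\}$. Its reach and volume determine $\tau$ and $V$.

Consider a matrix $T\in\mathbb R^{d\times D_0}$ with $\|T\|\le K$, and a finite set of inputs $u\in\mathbb R^{D_0}$ with $|u|\le K$. Let $D=D_0+d+1$, and define $O\in\mathbb R^{D\times d}$ by
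$$O^\top=\big[\,T/K,\ \ (I-TT^\top/K^2)^{1/2},\ \ 0\,\big].$$
The columns of $O$ are orthonormal. Let $\mathcal M$ be the image of $\Sigma$ under the isometry $(t,t')\mapsto Ot+t'e_D$. If $\delta K^2<\min\{r_0,q\tau\}$, then $x(u)=(\delta Ku,0)$ lies in $\mathcal M(q)$, and $\pi(x(u))=\delta OTu$. The point $x(u)$ does not depend on $T$.

Suppose that $\Phi$ takes values in $\mathbb R^m$, that $\|\Phi\|_\infty\le L\delta^{-\alpha}$, and that
$$\|\Phi(u)-\Phi(u')\|_\infty\le L|Tu-Tu'|^\alpha.\tag{10}$$
Put $\kappa=\delta^\alpha/(mL)$ and $G_0(\delta OTu)=\kappa\Phi(u)$. Extend each coordinate to $\mathcal M$ by McShane's theorem, and truncate it to $[-1/m,1/m]$. The resulting $G_0$ is admissible, and
$$f(x(u))=\kappa\Phi(u)+\eta\delta\tilde ATu,\qquad\tilde A=AO.\tag{11}$$
The matrix $\tilde A$ is standard Gaussian and independent of $(T,\Phi)$.

By padding $T$ with zero rows, we may replace $d$ by $\min\{d,m\}$. From now on, therefore, $m\alpha\le d\le m$.

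We repeatedly use one elementary bound. Translating the uniform law on a $k$-dimensional cube of side $\ell$ by a vector $v$ changes it by at most $k\|v\|_\infty/\ell$ in total variation.

**• The Case $m\alpha<d$**

Here $\alpha<1$. Let $H\ge2$ be an integer and $\bar H=4BH$. Draw independent uniform digit vectors $a_1,a_2,\ldots\in\{0,\dots,H-1\}^N$. With indices of basis vectors read cyclically, set
$$E=\sum_{k\ge1}\bar H^{-\lceil k/d\rceil}e_{k\bmod d}\,a_k^\top\in\mathbb R^{d\times N},\qquad F=\sum_{k\ge1}H^{-\lceil k/m\rceil}e_{k\bmod m}\,a_k^\top\in\mathbb R^{m\times N}.$$
The matrix $F$ is uniform on $[0,1]^{m\times N}$. Take
$$T=e_1w^\top+E,\qquad\Phi(u)=Fu+\chi_ue_1.$$

To check (10), let $\Delta=u-u'$. Each $\langle a_k,\Delta\rangle$ is an integer of absolute value at most $\bar H/4$, so $\|E\Delta\|_\infty\le1/3$. If $\langle w,\Delta\rangle\ne0$, then $|T\Delta|\ge2/3$, while $\|\Phi(u)-\Phi(u')\|_\infty\le B+1$.

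Otherwise $\chi_u=\chi_{u'}$. Let $k$ be the first index with $\langle a_k,\Delta\rangle\ne0$; if there is none, then $\Phi(u)=\Phi(u')$. In row $k\bmod d$ of $E\Delta$, the later terms sum to at most a third of the leading term. Hence
$$|T\Delta|\ge\tfrac23\bar H^{-1-k/d},\qquad\|F\Delta\|_\infty\le2BH^{1-k/m}.$$
It follows that
$$\frac{\|F\Delta\|_\infty+H^{-k/m}}{|T\Delta|^\alpha}\le2\bar H^2\big(\bar H^{m\alpha/d}/H\big)^{k/m}.\tag{12}$$
Choose $H=\lceil(4B)^{m\alpha/(d-m\alpha)}\rceil$. Then $\bar H^{m\alpha/d}\le H$, and (10) holds with $L=2\bar H^2$.

By (11),
$$f(x(u))/\kappa=Su+\chi_ue_1,\qquad S=F+\varepsilon\tilde A(e_1w^\top+E),\qquad\varepsilon=\eta mL\delta^{1-\alpha}.$$
Choose an inverse-polynomial $\delta$ with $\varepsilon\le B^{-5}/H$. Condition on $w$ and $\tilde A$. With probability $1-o(1)$, all entries of $\tilde A$ are at most $B$ in absolute value. We claim that the conditional law of $S$ is then within $o(1)$ of uniform on $[0,1]^{m\times N}$.

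Say that $a_k$ has *level* $\lceil k/m\rceil$. Write $S=F+S_0+S_1+\cdots$, where $S_0=\varepsilon\tilde Ae_1w^\top$ and $S_l$ is the part of $\varepsilon\tilde AE$ coming from level $l$. The entries of $S_0$ are at most $\varepsilon B^2$ in absolute value. Since $d\le m$, those of $S_l$ are at most $m\varepsilon BH\bar H^{-l}$.

Given the digits of levels up to $l$, the matrices $S_0,\dots,S_l$ are fixed, and $F$ is uniform on a cube of side $H^{-l}$. Adding the $S_l$ one at a time therefore changes the law by at most
$$mN\Big(\varepsilon B^2+\sum_{l\ge1}m\varepsilon BH(4B)^{-l}\Big)=o(1).$$
Total variation is lower semicontinuous under weak convergence, so the bound passes to the infinite sum. This proves the claim.

The reduction draws $S$ uniformly and gives the learner the examples $(x(u),\kappa(Su+\chi_ue_1))$, with $\epsilon=\kappa^2/100$. It predicts by rounding the first coordinate of $\hat f(x(u))/\kappa-Su$. By the claim, this simulation can be coupled with a true instance so that they agree with probability $1-o(1)$. When the learner succeeds, Markov's inequality bounds the prediction error by $0.1$. Each statistical query on $(x,y)$ is one query on $(u,\chi_u)$.

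**• The Case $m\alpha=d$ with $\alpha<1$**

Now (12) grows like $(4B)^{k/m}$. We keep finitely many digits and conceal the truncation with noise built into $G_0$.

Let $\ell$ be a large integer constant and $H=B^\ell$. In the definitions of $T$ and $\Phi$, keep only the digits with $k\le2\ell m$. Add to $\Phi(u)$ the term
$$H^{-\ell}\,\Xi\big(\langle a_1,u\rangle,\dots,\langle a_{\ell m},u\rangle\big),$$
where $\Xi$ is a random function with independent values uniform on $[0,1]^m$. Suppose the first digit sum that differs between $u$ and $u'$ has index $k$. The new term then changes by at most $H^{-k/m}$ if $k\le\ell m$, and is unchanged otherwise. By (12), condition (10) holds with $L=2\bar H^2(4B)^{2\ell}$. Choosing $\delta$ as before gives $1/\kappa\le B^{C\ell}$, with $C$ independent of $\ell$.

Define $S$ as before, using all the digits. The truncation changes each coordinate of $Su$ by at most $2BH^{-2\ell}$. Two distinct inputs give the same argument to $\Xi$ with probability at most $H^{-\ell}$. Barring such a collision, they receive independent noise, uniform on a cube of side $H^{-\ell}$.

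Consequently, $n$ true examples, jointly with $(w,S)$, are within total variation
$$(n^2+2mnB)\,B^{-\ell^2}$$
of examples labeled $\kappa(Su+\chi_ue_1+\xi_u)$, with one independent uniform noise vector $\xi_u$ for each distinct input.

A polynomial-time learner run with $\epsilon=\kappa^2/100$ uses $n\le B^{C'\ell}$ examples, where $C'$ is independent of $\ell$. Taking $\ell>2C'+1$ makes the total variation $o(1)$. We then replace $S$ by a uniform matrix, as in the previous case. Noise and truncation change each coordinate of $f/\kappa$ by less than $1/6$, so rounding still has error at most $0.1$.

**• The Case $\alpha=1$, $m=d$**

Here the perturbation is not small compared with the mask. We let different regions of the input space guess the column $\tilde Ae_1$ and cancel it.

Let $c_1,\dots,c_M$ be a $B^{-4}$-net of the ball of radius $1/2$ in $\mathbb R^m$, with $M\le CB^{4m}$. Draw independent secrets $w_j$, and independent matrices $F_j$ uniform on $[0,1/(4B)]^{m\times N}$. An input is a pair $(j,u)$, where $j$ is uniform and $u$ follows the input law for $w_j$. Encode it in $\mathbb R^{M(N+1)}$ by placing $(u,1)$ in block $j$. Define
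$$T(j,u)=\big(\langle w_j,u\rangle+4B^2j\big)e_1+F_ju,\qquad\Phi(j,u)=F_ju-c_j\langle w_j,u\rangle+\chi(\langle w_j,u\rangle)e_1.$$
The map $T$ is linear in the encoding. Condition (10) holds with $L=3$, by the following three cases.

- Within a block, if the values of $\langle w_j,u\rangle$ agree, then $T$ and $\Phi$ have the same increment.
- Within a block, if these values differ by $k\ge1$, then $T$ changes by at least $3k/4$, and each coordinate of $\Phi$ by at most $7k/4$.
- Between blocks, $T$ changes by at least $B^2$, and each coordinate of $\Phi$ by at most $B^2+5/4$.

With $A'=3m\eta\tilde A$, equation (11) becomes
$$f/\kappa=S_ju+\chi(\langle w_j,u\rangle)e_1+4B^2jA'e_1,\qquad S_j=(I+A')F_j+(A'e_1-c_j)w_j^\top.$$
Choose $\eta_0$ so that $\|A'\|\le1/2$ with probability at least $0.99$. On this event, some $j^*$ satisfies $|A'e_1-c_{j^*}|\le B^{-4}$. Then $(I+A')^{-1}S_{j^*}$ is a translate of $F_{j^*}$ by entries of size at most $2B^{-3}$. Given $A'$ and $w_{j^*}$, the law of $S_{j^*}$ is thus within $8m/B$ of the law of $(I+A')F_{j^*}$, which does not involve the secret.

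The reduction draws $A'$, places the given integer problem in block $j^*$, and generates the other blocks itself. The blocks are i.i.d., so this placement preserves the independence of the instance from $A'$. The reduction uses $(I+A')F_{j^*}$ in place of $S_{j^*}$, and runs the learner with $\epsilon=\kappa^2/(100M)$. On block $j^*$ it subtracts the known terms and rounds.

This succeeds with probability at least $2/3-0.01-o(1)\ge0.6$. A statistical query is answered by one query to the integer problem, since all other blocks are known. This completes the proof of Proposition 1.

**• Choosing the Integer Problem**

For part 1 we use the decryption argument of Kearns and Valiant [1994], as applied to lattices by Klivans and Sherstov [2009]. Given an LWE sample, draw a uniform bit and add $\lfloor p/2\rfloor$ times that bit to the last coordinate, modulo $p$. Call the result $u\in\{0,\dots,p-1\}^{k+1}$. Let $w=(-w',1)$, and let $\chi(t)$ indicate that $t\bmod p\in[p/4,3p/4]$.

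Except with negligible probability, $\chi_u$ equals the drawn bit. We thus obtain labeled examples of an integer problem of size $(k+1)p$, without knowing the secret. By Proposition 1, a polynomial-time learner predicts the bit of a fresh example with probability at least $0.54-o(1)$. For uniform samples, that probability is exactly $1/2$. This contradicts the LWE assumption.

For part 2 we use the parity argument of Kearns [1998]. Let $w$ and $u$ be uniform on $\{0,1\}^B$, and let $\chi(t)=t\bmod2$. Whenever the tolerance permits, answer a query by its mean under an independent uniform label. By Parseval's identity, each such answer is invalid for at most $t^{-2}$ secrets.

Fix the algorithm's randomness. It then outputs the same predictor for all but $Qt^{-2}$ secrets, and this predictor has error at most $0.1$ for at most one parity. Hence $(Qt^{-2}+1)2^{-B}\ge0.6$. ∎

### 4.5 Proof of Theorem 3

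**• Reference Weights**

Let $\nu(v)=v-G(\Gamma(v))$. Let $\vartheta:\mathbb R^m\to[0,1]$ be a cutoff with derivatives up to order $s+1$ bounded by $C$. It equals one within $1/(4\Lambda)$ of $\mathcal Y$, and zero beyond $1/(2\Lambda)$. Put
$$W=\vartheta\,\big(\Gamma,\ -\tfrac12|\Gamma|^2-\tfrac12|\nu|^2\big)+(1-\vartheta)\,(0,-2).$$
The $C^{s+1}$ norm of $W$ is at most $C$. Fix $x$, and let $z=\pi(x)$ and $y=G(z)$. Then $g_x(y)=0$. We claim that, for a small constant $r$,
$$g_x(v)\ge c|v-y|^2\ \text{ on }\mathcal Q,\qquad\langle\nabla g_x(v),v-y\rangle\ge c|v-y|^2\ \text{ if }|v-y|\le2r.\tag{13}$$

Write $z'=\Gamma(v)$ where this is defined, and note that $|v-y|\le|\nu(v)|+\Lambda|z'-z|$. The gap is a convex combination of
$$\tfrac12\big(|x-z'|^2-|x-z|^2+|\nu(v)|^2\big)$$
and a number that is at least $1/2$. The first inequality in (13) now follows from (2).

For the second inequality, let $\varepsilon=|v-y|\le1/(4\Lambda)$ and $u=x-z$. The vector $e=D\Gamma(v)(v-y)$ is tangent at $z'$ and equals $z'-z+O(\varepsilon^2)$. Similarly, $D\nu(v)(v-y)=\nu(v)+O(\varepsilon^2)$. Hence
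$$\langle\nabla g_x(v),v-y\rangle=|z'-z|^2-\langle u,e\rangle+|\nu(v)|^2+O(\varepsilon^3).$$
By (G3), $|P_{z'}u|\le C\varepsilon$. The vector $u'=u-P_{z'}u$ is normal at $z'$. Since the local reach is 1-Lipschitz, $|u'|\le q\tau(z')+C\varepsilon$. Applying (G1) at both $z$ and $z'$ gives
$$\langle u,e\rangle=\langle u,z'-z\rangle+\langle u',z-z'\rangle+O(\varepsilon^3)\le q|z'-z|^2+O(\varepsilon^3).$$
This proves (13).

Now let $w_{j,a}$ be the coefficients of $W$ under a spline quasi-interpolant that reproduces polynomials of degree $s$ [de Boor et al., 1993, Chapter III]. Each coefficient is a fixed finite combination of values of $W$ within $Ch_j$ of $a$. The splines of one level are linearly independent, so for $j\ge1$ the details vanish on these polynomials. Taylor's theorem gives $|c_{j,a}|\le Ch_j^{s+1}$. It also shows that the unpruned expansion approximates $\nabla W$ within $Ch^s$.

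A pruned term affects $v$ only if $h_j\le2|v-y|/K_0$. Summing over levels,
$$|\nabla\tilde g_x(v)-\nabla g_x(v)|\le C\big(h^s+|v-y|/K_0\big),\qquad|\nabla\tilde g_x|\le C,\qquad\|\nabla^2\tilde g_x\|\le C(J+1),$$
with $C$ independent of $K_0$. Fix $K_0$ large. Integrating the first bound along the segment from $y$ to $v$, and using (13), we obtain
$$\tilde g_x(v)-\tilde g_x(y)\ge c|v-y|^2-Ch^{2s}\quad\text{on }\mathcal Q,\tag{14}$$
$$\langle\nabla\tilde g_x(v),v-y\rangle\ge c|v-y|^2-Ch^{2s}\quad\text{if }|v-y|\le2r.\tag{15}$$
Level $j$ contributes at most $C2^{jd}$ active nodes to (4). Since $d-2s\ge1$, we get $\|\Theta^*\|_F^2\le Ch^{2s-d}$.

**• Progress with Noisy Labels**

Let the label be $y+\xi$, and suppose $\sigma\le r/2$. Let $\Pi(v)$ be the contribution of a unit mass at $v$ to (5). The parameters satisfy $(J+1)\lambda\le h^{2s}$ and $\gamma=\lambda h^{2s}$.

Under the first rule of the damped target, $|v-y|\le2r$. Taylor's theorem and (15) give
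$$\Pi(v)/\lambda\ge c|v-y|^2-\langle\nabla\tilde g_x(v),\xi\rangle-Ch^{2s}.$$
Under the second rule, (14) gives
$$\Pi(v)/\lambda\ge c|v-y|^2-C\sigma-Ch^{2s}.$$

If $|v-y|\le r/2$, the first rule applies for every value of $\xi$, so the noise term has conditional mean zero. If $|v-y|>r/2$, the noise term under either rule is at most $C\sigma$. For small $\sigma_0$, this is absorbed by half of $c|v-y|^2$.

With $\mathcal E=\bar{\mathbb E}|v-f(x_t)|^2$, Lemma 1 therefore yields
$$\mathcal E\le Ch^{2s}+Ch^{s-d/2}\sqrt{\frac{\mathcal E+\sigma^2+h^{4s}}n}\le Ch^{2s}+Ch^s\sqrt{\mathcal E}.$$
The last step uses $nh^d\ge\max\{1,\sigma^2h^{-2s}\}$. Hence $\mathcal E\le Ch^{2s}$, which is the upper bound. The number of tokens is polynomial in $n$, which gives the running time.

**• Minimax Lower Bound**

Let $h$ now be a small constant times $\max\{n^{-1/d},(\sigma^2/n)^{1/(2s+d)}\}$. On the sphere $\mathbb S$ of radius $1/8$ in $\mathbb R^{d+1}$, choose $\asymp h^{-d}$ points $z_k$ that are $2h$-separated. Choose a unit tangent vector $t_k$ at each one. Let $\varphi$ be a smooth bump with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. For a binary vector $\theta$ and a small constant $c_0$, put
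$$\psi_\theta(z)=c_0h^s\sum_k\theta_k\langle t_k,z-z_k\rangle\,\varphi\Big(\frac{z-z_k}h\Big).$$

Let $\mathcal M_\theta$ be the graph of $\psi_\theta$ over $\mathbb S$, and let $G(z,\psi_\theta(z))=z$. Pad with zero coordinates as needed. The $C^{s+1}$ norm of $\psi_\theta$ is bounded, so the reach is bounded below [Federer, 1959, Theorem 4.19]. Assumption 3 holds with $\Gamma$ given by radial projection followed by lifting to the graph.

Let $P$ be uniform on the points $x_k=(z_k,\ell)$, where $\ell=q\tau/2$. Since $(z_k,0)\in\mathcal M_\theta$, these points lie in $\mathcal M_\theta(q)$ for every $\theta$. The nearest point $(z,\psi_\theta(z))$ to $x_k$ satisfies $|z-z_k|^2\le2\ell\psi_\theta(z)$. Thus $|z-z_k|<h/2$, the nearest point depends only on $\theta_k$, and $|z-z_k|\le2\ell c_0\theta_kh^s$.

When $\theta_k=1$, the first-order condition on $\mathbb S$ reads
$$P_z(z-z_k)=\big(\ell-\psi_\theta(z)\big)c_0h^sP_zt_k,$$
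which gives $|z-z_k|\ge ch^s$. So flipping $\theta_k$ changes $f(x_k)$ by $\asymp h^s$, and leaves the other values unchanged.

Take the noise $\sigma\xi_0$, where the density of $\xi_0$ is the square of a smooth even function supported in the unit ball. Flipping one bit changes the law of the sample by squared Hellinger distance at most $Cnh^d\min\{1,h^{2s}/\sigma^2\}\le1$. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] bounds the risk of every estimator below by $ch^{2s}$. ∎

## 5 Conclusion and Discussion

Under the LWE assumption, generic Hölder tasks on an unknown task-level manifold are efficiently learnable exactly when $m\alpha>d$. Whenever an efficient learner exists, SGD on one softmax attention head is such a learner, and its representation denoises the input. This gives a computational reason for pre-training on many targets: it makes tractable a single task that is otherwise hard.

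Several questions remain. Theorem 1 uses noiseless labels, as do Shen et al. [2025], and we do not claim that its exponent is optimal. Theorem 3 allows noise of constant size, but only below $\sigma_0$, and it requires an embedding with $s<d/2$. It therefore does not cover the non-injective smooth links of Wu and Maggioni [2026]. The exponent of our running time grows with $m$, and only the key-query matrix of one head is trained. Finally, the hard input distributions are discrete, and the threshold may be lower for regular ones.

## Appendix: Proofs of the Basic Lemmas

### A.1 Proof of Lemma 1

The logits at time $t$ equal $\ln p_t(v)$ up to an additive constant. Hence
$$\langle\Theta_t,\Delta_t\rangle=\sum_v\big(\tilde p_t(v)-p_t(v)\big)\ln p_t(v)\le-\sum_vp_t(v)\ln p_t(v)\le\ln|\mathcal V|\le\mu\gamma^2.$$
Expanding $\|\Theta_{t+1}\|_F^2$ and summing over $t$ gives
$$\Big\|\sum_t\Delta_t\Big\|_F^2=\mu^{-2}\|\Theta_{n+1}\|_F^2\le\sum_t\big(2\gamma^2+\|\Delta_t\|_F^2\big).$$
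Since $\phi$ is $C$-Lipschitz and $|\bar x_t|\le\sqrt2$, both target rules give
$$\|\Delta_t\|_F\le C\sum_vp_t(v)\big(\lambda|v-y_t|+\gamma\big).$$
Apply the Cauchy–Schwarz inequality to $\langle\Theta^*,\sum_t\Delta_t\rangle$, take expectations using Jensen's inequality, and divide by $n$. ∎

**Remark.** The lemma still holds if each update is replaced by its conditional mean, or perturbed by a matrix of Frobenius norm at most $\gamma^2/n$. Indeed $\|\Theta_t\|_F\le C\mu n$, so the perturbation adds at most $C\gamma^2$ per step to the sum above. Theorem 1 therefore holds in finite precision. It also holds in the statistical query model, with inverse-polynomial tolerance.

### A.2 Proof of Lemma 2

Let $\mathcal S$ be the set of unit chord directions of $\mathcal M$, and let $\varepsilon$ be small. By (G1), a chord of length at most $\varepsilon$ has direction within $C\varepsilon$ of a unit tangent vector. Following a geodesic for time $\varepsilon$ and using (G3), this tangent vector is within $C\varepsilon$ of the direction of a chord of length at least $\varepsilon/2$.

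The directions of chords of length at least $\varepsilon/2$ are determined within $C\varepsilon$ by an $\varepsilon^2$-net of $\mathcal M$. So $\mathcal S$ has a $C\varepsilon$-net with at most $C\varepsilon^{-4d}$ points. Dudley's entropy bound gives $\mathbb E\sup_{e\in\mathcal S}|Ae|\le C$. Also $\mathbb E|Az_0|\le\sqrt m$ for any fixed $z_0\in\mathcal M$. Markov's inequality now gives the event $\mathcal A$.

Since $\omega\le2$, we may assume $t\le1$. For $r\ge t^{1/\alpha}$, take a maximal $t^{1/\alpha}$-separated subset of the shell $\{z'\in\mathcal M:r\le|z'-z|<2r\}$. By (G2), it has at most $Cr^dt^{-d/\alpha}$ points.

On $\mathcal A$, if some point of the shell satisfies $|G(z')-G(z)|\le t$, then some point of this subset satisfies $|G(z')-G(z)|\le(1+R)t$. For fixed $z'$, the vector $G(z')-G(z)$ is Gaussian with covariance $\eta^2|z'-z|^2I_m$. The latter inequality therefore has probability at most $C(t/(\eta r))^m$.

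Take a union bound and sum over dyadic shells, using $m>d$. This gives
$$\mathbb P\big(\mathcal A,\ \omega(z,t)>r\big)\le C\min\{1,Kr^{-(m-d)}\},\qquad K=\eta^{-m}t^{m-d/\alpha}.$$
For $r<t^{1/\alpha}$ the minimum equals one, so the bound holds for all $r>0$.

Put $k=\max\{m-d,3\}$. Only $r\le2$ matters, and there $r^{-(m-d)}\le Cr^{-k}$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\omega(z,t)^2\big]\le C\int_0^\infty r\min\{1,Kr^{-k}\}\,dr\le CK^{2/k}\le C\eta^{-m}t^{2\rho}.\qquad∎$$

### A.3 Proof of Lemma 3

Write the pruned expansion up to level $j$ as $\sum_a\tilde w_{j,a}b_{j,a}$. Then $\tilde w_{0,a}=W(a)$, and the refinement relation gives
$$\tilde w_{j,a}=\sum_{a'}\varsigma(a,a')\tilde w_{j-1,a'}+c_{j,a}\mathbf 1_{\{a\text{ active}\}}.$$

Parents of active nodes are active. By induction, $\tilde w_{j,a}=W(a)$ at every active node. At an inactive node, $\tilde w_{j,a}$ is an average over the parents, whose barycenter is $a$. A second induction shows that every $\tilde w_{j,a}$ is a convex combination of values of $W$ at points with barycenter $a$.

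Averaging with the weights $b_{J,a}(v)$ proves the first assertion. If $\operatorname{dist}(v,\mathcal Y)\le\sqrt m\,h$, every node with $b_{J,a}(v)\ne0$ lies within $2\sqrt m\,h$ of $v$, and is therefore active. This proves the second assertion. ∎
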